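\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\One}{\mathcal{O}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\e}{\mathsf{e}}
\newcommand{\cb}{\mathsf{b}}
\newcommand{\pre}{\mathsf{pre}}
\newcommand{\hK}{\hat K}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\den}[1]{\llbracket #1\rrbracket}
\newcommand{\name}[1]{\ulcorner #1\urcorner}
\newcommand{\f}[1]{\mathit{#1}}
\newcommand{\NC}{\mathrm{NC}^1/\mathrm{poly}}

\title{The Cost of Eliminating Parallel Composition from\\ Dynamic Epistemic Logic with Communication Actions}
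\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines how much is saved by the parallel operator in the Dynamic Epistemic Logic with Communication Actions of Benevides and Lima. We compare formulas up to equivalence over S5 models with at least two agents. Expanding a parallel program can take exponential space. Nevertheless, every formula has a polynomial-time translation into Action Model Logic that is correct wherever a given agent does not know whether a given proposition holds. The translation stores the schedule in that uncertainty, and uses no postconditions or extra agents. Over all S5 models, the size of the shortest translation equals, up to an additive polynomial, the size of the shortest Boolean formula that is correct on one-state models. It follows that all formulas have polynomial-size translations if and only if NP has polynomial-size Boolean formulas. For a fixed number of agents the same holds with NL in place of NP. Polynomial-size translations exist unconditionally when the parallel processes make no choices or do not communicate.
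\end{abstract}

\section{Introduction}

Action Model Logic (AML) describes how events change the knowledge of a group of agents \cite{bms,dhk}. Benevides and Lima \cite{bl} extended it with a process calculus in the style of CCS. In their logic, DELWCA, each agent runs a process, the processes are interleaved, and a matching output and input act as a private announcement. Parallel composition adds no expressive power, since the Expansion Law rewrites it as a choice among all schedules. Its purpose is to make descriptions shorter.

Example: the motivating scenario of \cite{bl} has a teacher who writes to a hundred students, each of whom answers independently. Listing the schedules is hopeless, and factoring the list does not rescue it. A regular expression for the permutations of $k$ letters needs at least $2^{k-1}$ occurrences of letters \cite{eksw}; the exact minimum is found in \cite{ms}. But a formula of AML need not list the schedules. Must it really be long?

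Succinctness has been studied for other dynamic operators. Public announcements make epistemic logic exponentially more succinct, over arbitrary models \cite{lutz} and over S5 models with at least four agents \cite{fhik}. Exponential gaps between ways of describing a single update are proved in \cite{cs,bb}. Interleaving raises the complexity of Propositional Dynamic Logic by one exponential \cite{mayer}. None of these results bounds the length of AML formulas equivalent to a given DELWCA formula. To our knowledge, the only translation available is the expansion of \cite{bl}.

This work answers the question up to an additive polynomial (Theorem~\ref{cost}). The whole cost of removing parallel composition is incurred on models with a single state, where nobody is uncertain about anything. As soon as one agent is uncertain about one proposition, AML simulates DELWCA with polynomial overhead (Theorem~\ref{sim}). For translations that are correct on all S5 models we obtain the following, where $\NC$ is the class of languages with polynomial-size Boolean formulas.

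\begin{center}
\begin{tabular}{|l|l|}
\hline
Formulas to be translated & Polynomial-size translations exist\\
\hline
Networks without choice, or without communication & always\\
DELWCA with a fixed number $n\ge2$ of agents & iff $\mathrm{NL}\subseteq\NC$\\
DELWCA with any number $n\ge 2$ of agents & iff $\mathrm{NP}\subseteq\NC$\\
DELWCA extended with postconditions & iff $\mathrm{PSPACE}\subseteq\NC$\\
\hline
\end{tabular}
\end{center}

The classroom, as modelled in Example~\ref{class}, falls under the first line. In general, DELWCA is superpolynomially more succinct than AML unless the polynomial hierarchy collapses \cite{kl}. Any unconditional proof of this would be a superpolynomial formula lower bound for NP.

The closest techniques come from model checking. Aucher and Schwarzentruber \cite{as} evaluate dynamic formulas by carrying a sequence of events, and Lemma~\ref{red} adapts their recursion. Their hardness proof, and those of de Haan and van de Pol for S5 \cite{hp}, store truth assignments in the structure of a model and quantify over them by choosing updates. We borrow that idea. A hardness proof may choose its model, however, whereas a translation has to install its memory in an unknown model that may already contain any pattern. We also use announcements to avoid repeating a subformula, as in \cite{lutz}, and recursion with a single recursive occurrence, as in \cite{sm}.

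We translate formulas, and do not claim that a parallel program can be replaced by a short program with the same outcomes. As in \cite{bl}, there is no iteration and no common knowledge. Preconditions and messages contain no parallel composition.

Sections \ref{el}, \ref{am} and \ref{delwca} recall the three logics involved. Section~\ref{main} presents the results and Section~\ref{concl} concludes. The longer proofs are in the appendices.

\section{Multi-Agent Epistemic Logic}\label{el}

This section and the next follow \cite{dhk}. We have a countably infinite set $\Phi$ of atoms and agents $1,\dots,n$, where $n\ge2$ throughout.

\begin{definition}
\emph{Epistemic formulas} are given by
\[\varphi::=p\mid\top\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\hK_i\varphi ,\]
with $\bot=\neg\top$ and $K_i=\neg\hK_i\neg$. A formula without modalities is \emph{Boolean}.
\end{definition}

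\begin{definition}
A \emph{model} $\M=(S,R_1,\dots,R_n,V)$ has a non-empty set of states, binary relations on it, and a valuation. It is an \emph{S5 model} if each $R_i$ is an equivalence relation. We put $\M,w\models\hK_i\varphi$ iff $\M,v\models\varphi$ for some $v$ with $wR_iv$. The other clauses are as usual.
\end{definition}

The \emph{distance} between two states of an S5 model is the least number of edges on a path joining them. We write $\M|U$ for the submodel on $U\subseteq S$. The truth at $w$ of an epistemic formula of modal depth at most $h$ depends only on the submodel of states within distance $h$ of $w$. Every formula in this paper is invariant under bisimulations that respect its atoms.

\section{Action Models}\label{am}

\begin{definition}
An \emph{action model} $\E$ has a finite set of events, relations $\sim_1,\dots,\sim_n$ on it, and a formula $\pre(\e)$ for each event $\e$. It is an \emph{S5 action model} if its relations are equivalence relations. The states of $\M\otimes\E$ are the pairs $(w,\e)$ with $\M,w\models\pre(\e)$. We say that $(w,\e)$ lies \emph{over} $\e$. It has the valuation of $w$, and it is $i$-related to $(w',\e')$ iff $wR_iw'$ and $\e\sim_i\e'$. For a rooted action model $\alpha=(\E,\e)$ we put $\pre(\alpha)=\pre(\e)$ and
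\[\M,w\models\dia{\alpha}\varphi\quad\text{iff}\quad\M,w\models\pre(\e)\ \text{ and }\ \M\otimes\E,(w,\e)\models\varphi .\]
\end{definition}

The \emph{public announcement} $!\psi$ is the S5 action model with one event, whose precondition is $\psi$. Its effect is to delete the states where $\psi$ fails.

\begin{definition}
AML adds to the epistemic language the formulas $\dia{\pi}\varphi$. Here $\pi$ is built from rooted S5 action models by sequential composition ($;$) and choice ($+$), and preconditions are previously constructed AML formulas. The formula $\dia{\pi;\pi'}\varphi$ means $\dia{\pi}\dia{\pi'}\varphi$, and $\dia{\pi+\pi'}\varphi$ means $\dia{\pi}\varphi\vee\dia{\pi'}\varphi$.
\end{definition}

\section{Dynamic Epistemic Logic with Communication Actions}\label{delwca}

We use only the syntax and semantics of \cite{bl}.\footnote{In particular we do not use its axiom $[\alpha.\pi]\varphi\leftrightarrow(\pre(\alpha)\to[\pi]\varphi)$, which fails for $\alpha={!p}$, $\pi={!\top}$ and $\varphi=K_1p$.} The prefix $\alpha.\pi$ is written $\alpha;\pi$.

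\subsection{Process Calculus}

\begin{definition}
For $i\neq j$, the \emph{silent action} $\tau_{ij}(\psi)$ has a root $\mathsf s$ with precondition $\psi$ and an event $\mathsf t$ with precondition $\top$. Agents $i$ and $j$ have the identity relation. Every other agent has the relation $\{(\mathsf s,\mathsf t),(\mathsf t,\mathsf t)\}$.

An \emph{action} $\alpha$ is a rooted S5 action model or a silent action. \emph{Processes} $\eta$ and \emph{programs} $\pi$ are given by
\[\eta::=\alpha\mid c\mid\overline c(\psi)\mid\eta;\eta\mid\eta+\eta,\qquad
\pi::=\alpha\mid\pi;\pi\mid\pi+\pi\mid\eta_1\parallel\dots\parallel\eta_n ,\]
where $c$ is a channel and $\psi$ is a formula, the \emph{message}. A program $\eta_1\parallel\dots\parallel\eta_n$ is called a \emph{network}.
\end{definition}

\begin{definition}
Read as a regular expression, a process denotes a finite set of words. A \emph{run} of a network is obtained by choosing a word $u_i$ of each $\eta_i$ and consuming all these words completely, by steps of two kinds:
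\begin{itemize}
\item remove an action $\alpha$ from the front of one word and emit $\alpha$;
\item remove $\overline c(\psi)$ from the front of $u_i$ and $c$ from the front of $u_j$, where $j\ne i$, and emit $\tau_{ij}(\psi)$.
\end{itemize}
The run is the emitted sequence. The only run of an action is itself. Runs of $\pi;\pi'$ and $\pi+\pi'$ are given by concatenation and union.
\end{definition}

Thus an execution that gets stuck has no outcome.\footnote{This follows the semantic clause for $\parallel$ in \cite{bl}. The translation in the appendix of that paper treats a stuck network as finished instead.}

\subsection{Language and Semantics}

\begin{definition}
DELWCA adds to the epistemic language the formulas $\dia{\pi}\varphi$ for all programs $\pi$. Such a formula holds iff $\dia{\alpha_1}\cdots\dia{\alpha_k}\varphi$ holds for some run $\alpha_1\dots\alpha_k$ of $\pi$. A formula without $\parallel$ is \emph{sequential}. Preconditions and messages are previously constructed sequential formulas.
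\end{definition}

AML is the fragment of sequential formulas without silent actions. Two formulas are \emph{equivalent} if they hold at the same states of all S5 models. The models reached by silent actions during evaluation need not be S5.

The \emph{size} $|\varphi|$ is the number of nodes of the syntax tree. An S5 action model is written out, with its events, relations and preconditions, at each occurrence, and $|\tau_{ij}(\psi)|=|\overline c(\psi)|=1+|\psi|$. Repeated subformulas are not shared.

\begin{example}\label{class}
Let agent $1$ be the teacher and agents $2,\dots,n$ the students. Student $j$ receives the message $q$, performs some action $\alpha_j$ and answers $\psi_j$:
\[\eta_1=\overline{c_2}(q);\dots;\overline{c_n}(q);\underbrace{c;\dots;c}_{n-1},\qquad \eta_j=c_j;\alpha_j;\overline c(\psi_j).\]
The answers $\tau_{j1}(\psi_j)$ can arrive in any order. Take any program without $\parallel$ that has the same runs, and suppose the $\alpha_j$ are not silent actions. Erasing everything except the answers gives a regular expression for the permutations of $n-1$ letters. So the program has size at least $2^{n-2}$ \cite{eksw}.
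\end{example}

\section{Eliminating Parallel Composition}\label{main}

\subsection{Reduction}

Reducing a DELWCA formula to the epistemic language gives a very large formula. However, its syntax tree is shallow and its nodes have short names. The following notion describes such a tree without writing it down.

\begin{definition}\label{scheme}
A \emph{scheme} consists of:
\begin{itemize}
\item numbers $r,h\ge1$; the strings in $\{0,1\}^r$ are called \emph{names}, and $h$ is the \emph{depth};
\item a start name $x_0$ and a finite set $P$ of atoms, with distinct names $\name q$ for $q\in P$;
\item Boolean formulas $\f{Next}_i(X,Y,Z)$ for $0\le i\le n$, where $X$ and $Y$ are tuples of $r$ variables and $Z$ is a further tuple of variables.
\end{itemize}
We write $x\to_iy$ if $\f{Next}_i(x,y,z)$ is true for some $z$. We require that no arrow leaves a name $\name q$, and that every chain of arrows from $x_0$ has at most $h$ arrows. Each name $x$ reachable from $x_0$ denotes an epistemic formula:
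\[\den{\name q}=q,\qquad\text{and otherwise}\qquad\den x=\bigvee_{x\to_iy}\hK_i\neg\den y .\]
Here $\hK_0\psi$ is just $\psi$, and the empty disjunction is $\bot$.
\end{definition}

Notice that $\den{x_0}$ has modal depth at most $h$.

\begin{lemma}\label{red}
From a DELWCA formula $\varphi$ one can compute, in time polynomial in $|\varphi|+n$, a scheme of depth $O(|\varphi|)$ such that $P$ is the set of atoms of $\varphi$ and $\den{x_0}$ is equivalent to $\varphi$.
\end{lemma}

The proof is in Appendix~\ref{appA}.

\subsection{Simulation}

Let $\theta_{a,p}=\hK_ap\wedge\hK_a\neg p$. It says that agent $a$ does not know whether $p$.

\begin{theorem}[Simulation]\label{sim}
Given a DELWCA formula $\varphi$, an agent $a$, an atom $p$ and a number $d\geq 0$, one can compute, in time polynomial in $|\varphi|+n+d$, an AML formula $T$ with the following property. In every S5 model, $T$ agrees with $\varphi$ at all states within distance $d$ of a state satisfying $\theta_{a,p}$.

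The formula $T$ has the form $\dia{\E,\e}\psi$, where every action in $\psi$ is a public announcement. Its only atoms are $p$ and those of $\varphi$.
\end{theorem}

Both $a$ and $p$ may occur in $\varphi$. The proof is in Appendix~\ref{appB}, and we outline it here.

The action model $\E$ discards all states that are far from uncertainty about $p$, and arranges copies of the remaining model along a line. At one end it attaches a long stretch on which $p$ is true. No other such stretch is left, so positions on the line can be defined by their distance from it. Next to the stretch there are memory cells, which announcements can delete.

The formula $\psi$ evaluates the scheme of $\varphi$ and keeps the current name in the cells. The agent in the next modality $\hK_i$ depends on that name. A case distinction on $i$ would repeat the rest of the formula, giving exponential size. Instead we place the rest of the formula inside a single announcement, which filters one adjacent copy of the model. We then ask whether agent $i$ considers a surviving state of that copy possible.

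\begin{corollary}\label{mc}
Over S5 models, satisfiability and model checking for DELWCA reduce in polynomial time to the same problems for AML, with the same agents.
\end{corollary}

\begin{proof}
Choose $p$ not in $\varphi$, and take $T$ for $a=1$ and $d=0$. Given $\M$, replace each state by two copies that differ only in $p$ and that no agent distinguishes. This preserves the truth of $\varphi$ and makes $\theta_{1,p}$ true everywhere. So we may check $T$ in the doubled model, and $\varphi$ is satisfiable iff $\theta_{1,p}\wedge T$ is.
\end{proof}

\subsection{The Cost of Translation}

\begin{definition}
We write $\f{aml}(\varphi)$ and $\f{seq}(\varphi)$ for the least size of an AML formula, respectively a sequential formula, equivalent to $\varphi$. We write $\f{bool}(\varphi)$ for the least size of a Boolean formula that agrees with $\varphi$ on all one-state S5 models.
\end{definition}

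\begin{lemma}\label{one}
Let $\One$ range over one-state S5 models.
\begin{enumerate}
\item[(a)] $\One\models\dia{\pi}\psi$ iff $\One\models\psi$ and $\pi$ has a run in which every action $\alpha$ satisfies $\One\models\pre(\alpha)$.
\item[(b)] Every sequential formula $\psi$ agrees on all $\One$ with a Boolean formula $\psi^\flat$ of size at most $|\psi|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Executing an action in $\One$ gives a model in which all states have the same valuation and each state has a successor for each agent. Such a model is bisimilar to $\One$, which gives (a). For (b), let $\flat$ fix atoms and $\top$ and commute with the Boolean connectives, and put
\[(\hK_i\psi)^\flat=\psi^\flat,\qquad(\dia{\pi}\psi)^\flat=\pi^\flat\wedge\psi^\flat,\qquad\alpha^\flat=\pre(\alpha)^\flat,\]
\[(\pi_1;\pi_2)^\flat=\pi_1^\flat\wedge\pi_2^\flat,\qquad(\pi_1+\pi_2)^\flat=\pi_1^\flat\vee\pi_2^\flat .\]
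Correctness follows from (a) by induction, and no clause increases the size.
\end{proof}

\begin{theorem}[Cost of translation]\label{cost}
There is a constant $C$ such that every DELWCA formula $\varphi$ satisfies
\[\f{bool}(\varphi)\le\f{seq}(\varphi)\le\f{aml}(\varphi)\le\f{bool}(\varphi)+(|\varphi|+n)^C .\]
\end{theorem}

\begin{proof}
The first inequality follows from Lemma~\ref{one}(b), and the second is immediate. For the third, take $h$ and $P$ from Lemma~\ref{red}, and a Boolean formula $\beta$ witnessing $\f{bool}(\varphi)$. For each agent $a$ and each $p\in P$, let $\nu_{a,p}=(\hK_1\cdots\hK_n)^h\theta_{a,p}$, and let $T_{a,p}$ be given by Theorem~\ref{sim} with $d=nh$. The formula
\[\bigvee_{a,p}(\nu_{a,p}\wedge T_{a,p})\ \vee\ \Big(\beta\wedge\bigwedge_{a,p}\neg\nu_{a,p}\Big)\]
has the required size. Wherever $\nu_{a,p}$ holds, $T_{a,p}$ agrees with $\varphi$.

It remains to consider a state $w$ where all $\nu_{a,p}$ fail. By reflexivity, no state within distance $h$ of $w$ satisfies any $\theta_{a,p}$. So all these states agree with $w$ on $P$. The submodel they form is therefore bisimilar, with respect to $P$, to the one-state model with the valuation of $w$. Since $\varphi$ is equivalent to an epistemic formula over $P$ of modal depth at most $h$, it holds at $w$ iff $\beta$ does.
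\end{proof}

\subsection{Succinctness}

A class of formulas \emph{has polynomial translations} if $\f{aml}(\varphi)$ is bounded on the class by a polynomial in $|\varphi|+n$. This is a bound on size, and does not require that the translations be easy to find. By Theorem~\ref{cost}, using $\f{seq}$ or $\f{bool}$ in place of $\f{aml}$ gives the same notion.

\begin{theorem}[Succinctness]\label{succ}\leavevmode
\begin{enumerate}
\item[(a)] Consider the formulas in which each network either has no choice operator in its processes or has no input and output actions. This class has polynomial translations.
\item[(b)] Fix $n\ge2$. Then $\f{aml}(\varphi)\le|\varphi|^{O(\log|\varphi|)}$ for formulas with $n$ agents. These formulas have polynomial translations iff $\mathrm{NL}\subseteq\NC$.
\item[(c)] The class of all DELWCA formulas, for all $n\ge 2$, has polynomial translations iff $\mathrm{NP}\subseteq\NC$.
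\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{appC}.

\begin{example}[Continuation of Example~\ref{class}]
The classroom network $\pi$ has no choice operator. So for every sequential $\psi$, both $\dia{\pi}\psi$ and $\neg\dia{\pi}\neg\psi$ have AML equivalents of size polynomial in $|\pi|+|\psi|$, whatever the students do and answer. This holds although every program without $\parallel$ that has the runs of $\pi$ is exponentially long.
\end{example}

\subsection{Postconditions}

An extension with postconditions is proposed as future work in \cite{bl}. Following \cite{bek}, let an event $\e$ also assign sequential formulas $\mathsf{post}(\e,q)$ to finitely many atoms $q$, with $\mathsf{post}(\e,q)=q$ for the others. Then $q$ holds at $(w,\e)$ iff $\mathsf{post}(\e,q)$ holds at $w$. The target languages are still taken without postconditions.

\begin{theorem}\label{post}
Lemma~\ref{red} and Theorems~\ref{sim} and~\ref{cost} remain true when $\varphi$ has postconditions. Such formulas have polynomial translations iff $\mathrm{PSPACE}\subseteq\NC$, whether or not $n\ge2$ is fixed.
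\end{theorem}

The proof is also in Appendix~\ref{appC}.

\section{Conclusions}\label{concl}

We have determined, up to an additive polynomial, the cost of translating DELWCA formulas into Action Model Logic over S5. One uncertain proposition provides enough memory to simulate scheduling, private messages and postconditions. When there is no uncertainty, AML is no more concise than propositional logic. The advantage of parallel composition is then exactly a question about the size of Boolean formulas.

Two questions are left for future work. Our simulation alters the model and discards its distant states, so it does not turn a network into a sequential program with bisimilar outcomes. We do not know whether one uncertain proposition allows that at polynomial cost. The simulation also relies on bounded modal depth, so common knowledge and iteration would need a different method.

\begin{thebibliography}{99}\small
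\bibitem{ab} S. Arora and B. Barak. \emph{Computational Complexity: A Modern Approach}. Cambridge University Press, 2009.
\bibitem{as} G. Aucher and F. Schwarzentruber. On the complexity of dynamic epistemic logic. In \emph{TARK}, 2013. arXiv:1310.6406.
\bibitem{bms} A. Baltag, L. Moss and S. Solecki. The logic of public announcements, common knowledge, and private suspicions. In \emph{TARK}, 1998.
\bibitem{bb} G. Belardinelli and T. Bolander. Attention! Dynamic epistemic logic models of (in)attentive agents. In \emph{AAMAS}, 2023. arXiv:2303.13494.
\bibitem{bl} M. R. F. Benevides and I. M. S. Lima. Dynamic epistemic logic with communication actions. arXiv:1902.01164, 2019.
\bibitem{bek} J. van Benthem, J. van Eijck and B. Kooi. Logics of communication and change. \emph{Information and Computation} 204:1620--1662, 2006.
\bibitem{cs} T. Charrier and F. Schwarzentruber. A succinct language for dynamic epistemic logic. In \emph{AAMAS}, 2017.
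\bibitem{dhk} H. van Ditmarsch, W. van der Hoek and B. Kooi. \emph{Dynamic Epistemic Logic}. Springer, 2007.
\bibitem{eksw} K. Ellul, B. Krawetz, J. Shallit and M.-w. Wang. Regular expressions: new results and open problems. \emph{Journal of Automata, Languages and Combinatorics} 10:407--437, 2005.
\bibitem{fhik} T. French, W. van der Hoek, P. Iliev and B. Kooi. Succinctness of epistemic languages. In \emph{IJCAI}, 2011.
\bibitem{hp} R. de Haan and I. van de Pol. On the computational complexity of model checking for dynamic epistemic logic with S5 models. arXiv:1805.09880, 2018.
\bibitem{kl} R. Karp and R. Lipton. Some connections between nonuniform and uniform complexity classes. In \emph{STOC}, 1980.
\bibitem{lutz} C. Lutz. Complexity and succinctness of public announcement logic. In \emph{AAMAS}, 2006.
\bibitem{mayer} A. Mayer and L. Stockmeyer. The complexity of PDL with interleaving. \emph{Theoretical Computer Science} 161:109--122, 1996.
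\bibitem{ms} A. Molina Lovett and J. Shallit. Optimal regular expressions for permutations. arXiv:1812.06347, 2018.
\bibitem{sm} L. Stockmeyer and A. Meyer. Word problems requiring exponential time. In \emph{STOC}, 1973.
\end{thebibliography}

\begin{appendices}

\section{Reduction Proof}\label{appA}

\begin{proof}[Proof of Lemma~\ref{red}]
A \emph{history} is a sequence $\sigma=\alpha_1\dots\alpha_k$ of rooted action models. Up to a change of root, each entry must be an action occurring in $\varphi$ or a silent action whose message occurs in $\varphi$. We write $\dia\sigma$ for $\dia{\alpha_1}\cdots\dia{\alpha_k}$ and $\epsilon$ for the empty history. We write $\sigma\sim_i\sigma'$ if the two histories list the same action models and their roots are $\sim_i$-related entry by entry. The definition of the product gives the following equivalences, on all models:
\[\begin{array}{lcl}
\dia\epsilon\top&\equiv&\top\\
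\dia{\sigma\alpha}\top&\equiv&\dia\sigma\pre(\alpha)\\
\dia\sigma q&\equiv&\dia\sigma\top\wedge q\\
\dia\sigma\neg\psi&\equiv&\dia\sigma\top\wedge\neg\dia\sigma\psi\\
\dia\sigma(\psi\circ\chi)&\equiv&\dia\sigma\psi\circ\dia\sigma\chi\qquad(\circ\in\{\wedge,\vee\})\\
\dia\sigma\hK_i\psi&\equiv&\dia\sigma\top\wedge\bigvee_{\sigma\sim_i\sigma'}\hK_i\dia{\sigma'}\psi\\
\dia\sigma\dia\pi\psi&\equiv&\bigvee_{\rho\text{ a run of }\pi}\dia{\sigma\rho}\psi .
\end{array}\]
We read them as rules for unfolding pairs $(\sigma,\psi)$, starting from $(\epsilon,\varphi)$.

Let the weight of an action model be one more than the largest size of its preconditions. Let the weight of $(\sigma,\psi)$ be the sum of the weights of the entries of $\sigma$, plus $|\psi|$ if $\psi\ne\top$. In every rule, each pair on the right has smaller weight than the pair on the left. For the last rule, this is because a run uses each occurrence of an action or output in $\pi$ at most once, so its total weight is at most $|\pi|$.

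Hence the unfolding has depth at most $|\varphi|+1$. In every pair reached, $\sigma$ has at most $|\varphi|$ entries, and $\psi$ is $\top$ or occurs in $\varphi$, possibly inside a precondition or a message. So these pairs have codes of polynomial length.

We now put the rules in the form of Definition~\ref{scheme}. Remove $\wedge$ from the right-hand sides by De Morgan's law, and write the constant $\top$ as the negation of the empty disjunction. Regard a pair as the disjunction whose only disjunct is its right-hand side. Give a name to each pair and each atom, to each other subexpression of a right-hand side, and to the negations of all of these. A subexpression is named by its pair, its place in the rule and, where needed, the index $\sigma'$ or $\rho$. Pad all names to a common polynomial length. The arrows are
\[\neg\xi\to_0\xi,\qquad\bigvee_j\xi_j\to_0\neg\xi_j\ \text{ for each }j,\qquad\hK_i\xi\to_i\neg\xi .\]
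Each name then denotes a formula equivalent to the expression it names. Each rule contributes a bounded number of arrows to a chain, so the depth is $O(|\varphi|)$.

Finally, given $\varphi$, $i$, $x$ and $y$, deciding whether $x\to_iy$ is in NP. The only condition that is not a direct syntactic check is that $\rho$ is a run of $\pi$, and for this we guess the choices and the steps. The Cook--Levin construction \cite{ab} gives the formulas $\f{Next}_i$ in polynomial time.
\end{proof}

\section{Simulation Proof}\label{appB}

We prove Theorem~\ref{sim}. Take the scheme of $\varphi$ from Lemma~\ref{red}. Rename the agents so that $a=1$, and put
\[\theta=\theta_{1,p},\qquad\Diamond=\hK_1\hK_2\cdots\hK_n,\qquad
\Diamond_k=\begin{cases}\hK_1&k\text{ even},\\ \hK_2\cdots\hK_n&k\text{ odd}.\end{cases}\]
A path \emph{follows} a string of operators $\hK_i$ if its edges belong to those agents, in that order. All models in this appendix are S5, so paths can be padded with loops. Hence inserting further operators in such a string keeps a formula true, and any path with at most $k$ edges can be padded to follow $\Diamond^k$.

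\subsection{The Action Model}

We shall need $m=(h+1)r+h\big(|Z|+(n+1)(2h-1)\big)$ bits of memory. Put
\[D=d+h,\qquad Q=m+D+1,\qquad g=2Q+2m+3,\]
\[k_*=g+2D+2,\qquad k_0=k_*+h+1,\qquad L=k_0+h .\]

\begin{definition}
The S5 action model $\E$ has events $\e_0,\dots,\e_L$ and further events $\cb_0,\dots,\cb_m$, called \emph{cells}. The \emph{level} of $\e_k$ is $k$. The level of $\cb_j$ is $H_j=2Q+2j+3$, so that $H_m=g$. An event of level $k$ belongs to \emph{block} $\lfloor k/2\rfloor$.
\begin{itemize}
\item The classes of agent $1$ are the blocks.
\item The classes of every other agent are the pairs $\{\e_k,\e_{k+1}\}$ with $k<L$ odd, and singletons for the remaining events.
\item $\pre(\e_k)=\theta\wedge p$ for $k\le g$, and $\pre(\e_k)=\Diamond^D\theta$ for $k>g$.
\item $\pre(\cb_j)=\theta\wedge\neg p$.
\end{itemize}
\end{definition}

Thus $\e_k$ and $\e_{k+1}$ are related for exactly the agents occurring in $\Diamond_k$, and $\cb_j$ is in block $Q+1+j$. The line of events has three parts:
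\[\underbrace{\e_0-\e_1-\cdots-\e_{2Q+1}}_{p\text{ holds throughout}}-\underbrace{\e_{2Q+2}-\cdots-\e_g}_{\text{one cell in each block}}-\underbrace{\e_{g+1}-\cdots-\e_{k_0}-\cdots-\e_L}_{\text{copies of the model}}\]

Fix an S5 model $\M$, and let $U$ be the set of its states satisfying $\Diamond^D\theta$. We assume that $U$ is non-empty. A state of $\M\otimes\E$ inherits the level and block of its event. For each $k>g$, the states over $\e_k$ form a copy of $\M|U$.

The formula $\theta$ is constant on each class of agent $1$. A class where it holds contains both a $p$-state and a $\neg p$-state. Also, by padding, every state on a path witnessing $\Diamond^D\theta$ lies in $U$. This gives the following facts, in which $\theta$ is evaluated in $\M$.
\begin{itemize}
\item[(F1)] From every $w\in U$, some path inside $U$ follows $\Diamond^D\hK_1$ and ends in a state satisfying $\theta\wedge p$. The same holds for $\theta\wedge\neg p$.
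\item[(F2)] From a state of $\M\otimes\E$ of level at most $g$, one edge of agent $1$ reaches a state over any prescribed event of the same block. If $w$ satisfies $\theta\wedge p$, then $(w,\e_0),\dots,(w,\e_L)$ is a path in $\M\otimes\E$.
\end{itemize}

\subsection{Reading and Writing}

\begin{definition}
For $J\subseteq\{1,\dots,m\}$, the model $\N[J]$ is obtained from $\M\otimes\E$ by deleting all states over the cells $\cb_j$ with $j\in\{1,\dots,m\}\setminus J$. The cell $\cb_0$ is never deleted. For $k_*\le\ell\le L$, an \emph{$\ell$-cut} of $\N[J]$ is obtained by deleting any set of states over $\e_\ell$. In particular, $\N[J]$ is an $L$-cut of itself.
\end{definition}

We use the following formulas, for $k\geq 1$ and $1\le j\le m$:
\[\lambda_1=\neg\Diamond^Q\hK_1\neg p,\qquad\lambda_{k+1}=\Diamond_k\lambda_k,\qquad\f{at}_{k+1}=\lambda_{k+1}\wedge\neg\lambda_k,\]
\[\f{cell}_j=\f{at}_{H_j}\wedge\neg p,\qquad\f{bit}_j=\Diamond^{2L}\f{cell}_j .\]

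\begin{lemma}\label{read}
The following hold in every $\ell$-cut of $\N[J]$.
\begin{enumerate}
\item[(a)] $\lambda_k$ is false at all states of level greater than $k$.
\item[(b)] If $1\le k\le g$ or $k_*\le k\le\ell$, then $\lambda_k$ is true at all states of level at most $k$.
\item[(c)] $\f{cell}_j$ is true exactly at the states over $\cb_j$.
\item[(d)] If $j\notin J$, then $\f{bit}_j$ is false everywhere. If $j\in J$, it is true at all states whose level is greater than $g$ and at most $\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that $\lambda_1$ holds exactly in block $0$. Agent $1$ stays within a block, and the other agents share one relation on events. So a path following $\Diamond$ changes the block by at most one. From block $0$, a path following $\Diamond^Q\hK_1$ therefore ends in one of the blocks $0,\dots,Q$, where $p$ is true. The remaining states fall into three cases.
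\begin{itemize}
\item A state of level between $2$ and $g$ is at most $Q$ blocks away from block $Q+1$, since $m\le Q$. By (F2), a path following $\Diamond^Q\hK_1$ leads from it to a state over $\cb_0$, where $p$ is false.
\item A state over $\e_k$, with $k>g$ and $k\ne\ell$, lies in an intact copy of $\M|U$. It satisfies $\Diamond^D\hK_1\neg p$ by (F1).
\item A state $(w,\e_\ell)$ is adjacent to $(w,\e_{\ell-1})$, so it satisfies $\Diamond^{D+1}\hK_1\neg p$.
\end{itemize}
As $D+1\le Q$, the formula $\lambda_1$ fails in all three cases.

(a) We use induction on $k$. The events of level at most $k+1$ form a set closed under the relations of the agents in $\Diamond_k$. So a path that follows $\Diamond_k$ and ends at level at most $k$ starts at level at most $k+1$.

(b) Let $2\le j\le g$. By (F2), a state of level $j$ has a neighbour of level $j-1$ for an agent in $\Diamond_{j-1}$. By induction it satisfies $\lambda_j$. Since $\lambda_j$ implies $\lambda_{j+1}$, this settles all states of level at most $g$.

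For the other states we prove a claim by induction on $k$. \emph{Let $g<j\le k\le\ell$ and let $(w,\e_j)$ belong to the cut. If a path inside $U$ from $w$ follows $\Diamond_{k-1}\cdots\Diamond_{g+1}$ and ends in a state satisfying $\theta\wedge p$, then $(w,\e_j)$ satisfies $\lambda_k$.}

For $k=g+1$ the string is empty. Then $w$ satisfies $\theta\wedge p$, and we step to $(w,\e_g)$. To pass from $k$ to $k+1\le\ell$, put $j'=\min(j,k)$ and lift the initial part of the path, which follows $\Diamond_k$. Its first edge goes from $(w,\e_j)$ to a state over $\e_{j'}$, and its other edges stay over $\e_{j'}$. These states are present because $g<j'<\ell$. The induction hypothesis applies to the last of them, which proves the claim.

If $k\ge k_*$, the string in the claim ends in $\Diamond_{g+2D+1}\cdots\Diamond_{g+1}$. This equals $\Diamond^D\hK_1$, because $g$ is odd. By (F1) and padding, the required path exists for every $w\in U$.

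(c) Since $H_j\le g$, parts (a) and (b) show that $\f{at}_{H_j}$ defines level $H_j$. The $\neg p$-states of this level are those over $\cb_j$.

(d) The first assertion follows from (c). For the second, start over $\e_k$ with $g<k\le\ell$, and step down one level if $k=\ell$. By (F1), a path following $\Diamond^{D+1}$ reaches a state $(w,\e)$ of the same copy with $w$ satisfying $\theta\wedge p$. By (F2), at most $L$ edges lead down to level $H_j$, and one more edge reaches a state over $\cb_j$. This suffices, since $L+D+3\le2L$.
\end{proof}

We say that bit $j$ is \emph{set} in $\N[J]$ if $j\in J$. For a set $W$ of bits, let $\f{Guess}(W)$ be the sequential composition of the programs ${!\top}+{!\neg\f{cell}_j}$ for $j\in W$. Suppose $W\subseteq J$ and the current state of $\N[J]$ lies over some $\e_k$. By Lemma~\ref{read}(c), the outcomes of $\f{Guess}(W)$ are exactly the models $\N[J']$ with $J\setminus W\subseteq J'\subseteq J$, at the same state.

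\subsection{Evaluating the Scheme}

Divide the $m$ bits into the following disjoint groups:
\begin{itemize}
\item for $0\le t\le h$, a tuple $X_t$ of $r$ bits;
\item for $0\le t<h$, a tuple $Z_t$ of $|Z|$ bits;
\item for $0\le t<h$, a \emph{selector} $s^t_{i,k}$ for each $0\le i\le n$ and each $k$ with $|k-k_0|<h$.
\end{itemize}
Let $W_t$ consist of $X_{t+1}$, $Z_t$ and the selectors $s^t_{i,k}$. Inside a formula, a bit $j$ stands for $\f{bit}_j$.

For $|k-k_0|<h$ and an agent $i$, the $i$-class of $\e_k$ contains exactly one other event. We call its index $k[i]$, so $k[i]=k\pm1$. We also put $k[0]=k$. Define
\[\begin{array}{lcl}
\f{Atom}_t&=&\bigvee_{q\in P}\big((X_t=\name q)\wedge q\big)\\[4pt]
\f{Guard}_t&=&\bigvee_{i,k}\big(\f{at}_k\wedge\f{Next}_i(X_t,X_{t+1},Z_t)\wedge s^t_{i,k}\wedge\bigwedge_{(i',k')\ne(i,k)}\neg s^t_{i',k'}\big)\\[4pt]
\f{Target}_t&=&\bigvee_{i,k}\big(s^t_{i,k}\wedge\f{at}_{k[i]}\big)\\[4pt]
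\f{Found}_t&=&\bigvee_{i,k}F^t_{i,k},
\end{array}\]
where $X_t=\name q$ is a conjunction of bits and negated bits, and
\[F^t_{i,k}=\begin{cases}
s^t_{i,k}&\text{if }i=0,\\
s^t_{i,k}\wedge\hK_i\neg\lambda_k&\text{if }k[i]=k+1,\\
\hK_i(s^t_{i,k}\wedge\lambda_{k-1})&\text{if }k[i]=k-1.
\end{cases}\]
In the last two cases the selector is read at the lower of the two levels, because a cut may separate the higher level from the cells. Finally, put $G_h=\f{Atom}_h$ and, for $t<h$,
\[G_t=\f{Atom}_t\vee\dia{\f{Guess}(W_t)}\Big(\f{Guard}_t\wedge\dia{\,!\neg(\f{Target}_t\wedge G_{t+1})\,}\f{Found}_t\Big).\]

\begin{lemma}\label{eval}
Let $0\le t\le h$, and let $x$ be a name reached from $x_0$ by a chain of $t$ arrows. Suppose that in $\N[J]$ the bits $X_t$ spell $x$ and all bits of $W_t,\dots,W_{h-1}$ are set. Then for all $w\in U$ and all $k$ with $|k-k_0|\le t$,
\[\N[J],(w,\e_k)\models G_t\quad\text{iff}\quad\M|U,w\models\den x .\]
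\end{lemma}

\begin{proof}
Apply Lemma~\ref{read} with $\ell=L$. In every model $\N[J']$, all bits are read correctly at levels above $g$. Moreover, for $|k'-k_0|\le h$, the formula $\f{at}_{k'}$ holds exactly over $\e_{k'}$.

We use downward induction on $t$. If $t=h$, no arrow leaves $x$. Then $\den x$ is an atom or $\bot$, and it agrees with $\f{Atom}_h$.

Let $t<h$. If $x=\name q$, then $\f{Atom}_t$ agrees with $q$, and $\f{Guard}_t$ fails after every guess because no arrow leaves $x$. Otherwise $\f{Atom}_t$ is false. An outcome $\N[J']$ of $\f{Guess}(W_t)$ satisfies $\f{Guard}_t$ at $(w,\e_k)$ iff two conditions hold for some $i$:
\begin{itemize}
\item $s^t_{i,k}$ is the only selector of $W_t$ that is set;
\item $X_{t+1}$ spells a name $y$, and $Z_t$ witnesses $x\to_iy$.
\end{itemize}
Every arrow leaving $x$ arises in this way. So it suffices to fix such an outcome and prove
\[\N[J'],(w,\e_k)\models\dia{\,!\neg(\f{Target}_t\wedge G_{t+1})\,}\f{Found}_t\quad\text{iff}\quad\M|U,w\models\hK_i\neg\den y .\tag{$*$}\]

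Put $\ell=k[i]$. In $\N[J']$ the formula $\f{Target}_t$ holds exactly over $\e_\ell$. The bits of $W_{t+1},\dots,W_{h-1}$ are still set, and $|\ell-k_0|\le t+1$. By the induction hypothesis, the announcement deletes exactly the states $(v,\e_\ell)$ with $\M|U,v\models\den y$. The result is an $\ell$-cut of $\N[J']$. By Lemma~\ref{read}(d), every disjunct of $\f{Found}_t$ other than $F^t_{i,k}$ is false in this cut.

Suppose $i=0$. The announcement is executable at $(w,\e_k)$ iff $\M|U,w\models\neg\den y$. In that case $F^t_{0,k}$ holds afterwards, by Lemma~\ref{read}(d). This proves $(*)$.

Suppose $i\ne0$. Then $(w,\e_k)$ survives, and all its $i$-neighbours lie over $\e_k$ or $\e_\ell$. It has an $i$-neighbour over $\e_\ell$ in the cut iff $\M|U,w\models\hK_i\neg\den y$. It remains to check, using Lemma~\ref{read}(a), (b) and (d), that $F^t_{i,k}$ detects such a neighbour.
\begin{enumerate}
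\item If $\ell=k+1$, the selector is true at $(w,\e_k)$, and $\lambda_k$ is true over $\e_k$ and false over $\e_\ell$.
\item If $\ell=k-1$, the selector and $\lambda_{k-1}$ are both true over $\e_\ell$, and $\lambda_{k-1}$ is false over $\e_k$.
\end{enumerate}
In both cases $(*)$ follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sim}]
Let $\f{Init}$ be $!\top$ followed by the announcements $!\neg\f{cell}_j$ for the bits $j$ of $X_0$ at which $x_0$ has a zero. Put
\[T=\dia{\E,\e_{k_0}}\dia{\f{Init}}G_0 .\]
Let $w$ be within distance $d$ of a state satisfying $\theta$. Since $D=d+h$, all states within distance $h$ of $w$ lie in $U$. In particular, $(\E,\e_{k_0})$ is executable at $w$. By Lemma~\ref{eval}, $\M,w\models T$ iff $\M|U,w\models\den{x_0}$. As $\den{x_0}$ has modal depth at most $h$, this holds iff $\M,w\models\den{x_0}$, that is, iff $\M,w\models\varphi$.

The construction does not depend on $\M$. All numerical parameters are polynomial in $|\varphi|+n+d$. The formula $\lambda_k$ occurs once in $\lambda_{k+1}$, and $G_{t+1}$ occurs once in $G_t$. Hence $T$ has polynomial size and can be written in polynomial time.
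\end{proof}

\section{Succinctness Proof}\label{appC}

We use three standard completeness results \cite{ab}. Fix a language and an input length, and let $\vec x$ denote the input bits. Membership in the language is expressed by an object of polynomial size:
\begin{itemize}
\item for NL, by reachability between two vertices of a directed graph, in which the presence of each edge is given by a constant or a literal over $\vec x$;
\item for NP, by $\exists\vec y\,F(\vec x,\vec y)$, with $F$ in conjunctive normal form;
\item for PSPACE, by a prenex quantified Boolean formula with free variables $\vec x$.
\end{itemize}
Below, $\overline c$ abbreviates $\overline c(\top)$, and $\eta^k$ is the sequential composition of $k$ copies of $\eta$.

\begin{proof}[Proof of Theorem~\ref{succ}]
By Theorem~\ref{cost}, it suffices to study $\f{bool}$. We can extend $\flat$ to all formulas by letting $\pi^\flat$, for a network $\pi$, be a shortest Boolean formula that agrees with $\dia\pi\top$ on one-state models. This is correct by Lemma~\ref{one}(a). So for the upper bounds we only need to bound $\f{bool}(\dia\pi\top)$ for networks $\pi=\eta_1\parallel\dots\parallel\eta_n$. Put $N=|\pi|$.

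\medskip
(a) Without choice, every run performs all the actions and sends all the messages of $\pi$. If there is no run, take $\bot$. Otherwise take the conjunction of $\alpha^\flat$ over all actions $\alpha$ and of $\psi^\flat$ over all messages $\psi$. Without inputs and outputs, any choice of words can be interleaved, so we take $\eta_1^\flat\wedge\dots\wedge\eta_n^\flat$. In both cases the size is $O(N)$.

\medskip
(b) The words of $\eta_i$ are accepted by a nondeterministic automaton with at most $N+1$ states and no empty moves. Form the graph of tuples of states, with an edge for each step allowed in the definition of a run. Label an edge with the disjunction of $\alpha^\flat$ over the actions $\alpha$ it can emit. Add a sink, with edges labelled $\top$ from itself and from every tuple of accepting states.

The graph has at most $(N+1)^n+1$ vertices. By Lemma~\ref{one}(a), a one-state model satisfies $\dia\pi\top$ iff the sink is reachable from the initial tuple along edges with true labels. In that case a path of at most $N+1$ edges suffices. Savitch's recursion
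\[\f{Reach}_{2k}(u,v)=\bigvee_w\big(\f{Reach}_k(u,w)\wedge\f{Reach}_k(w,v)\big)\]
gives a Boolean formula of size $N^{O(n\log N)}$. If $\mathrm{NL}\subseteq\NC$, we instead substitute the labels into a polynomial-size formula for reachability. For fixed $n$ the result has polynomial size.

For the converse, consider a graph on the vertices $1,\dots,k$ whose edges are given by constants or literals $q_{uv}$. We may assume $q_{uu}=\top$. Take channels $c_u$ and $c'_u$ for each vertex $u$, and put
\[\eta_1=\overline{c_1}\,;\Big(\sum_{u,v}c'_u\,;{!q_{uv}}\,;\overline{c_v}\Big)^{k};\,c'_k,\qquad
\eta_2=\Big(\sum_uc_u\,;\overline{c'_u}\Big)^{k+1},\]
with $\eta_j={!\top}$ for $j>2$. Agent $2$ returns each vertex that agent $1$ sends. So the runs trace exactly the sequences $1=u_0,u_1,\dots,u_k=k$, announcing $q_{u_ju_{j+1}}$ along the way. On one-state models, $\dia\pi\top$ therefore says that $k$ is reachable from $1$. The network has polynomial size. Hence polynomial translations give polynomial-size Boolean formulas for every language in NL.

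\medskip
(c) Given $\pi$ and a valuation of its atoms, deciding whether the one-state model satisfies $\dia\pi\top$ is in NP. Indeed, we guess a run and evaluate $\alpha^\flat$ for each of its actions. If $\mathrm{NP}\subseteq\NC$, this problem has polynomial-size Boolean formulas. Fixing the input bits that encode $\pi$ gives the required bound.

For the converse, let $F(\vec x,y_1,\dots,y_l)$ have $k$ non-empty clauses, where $k,l\ge1$. We use $l+1$ agents. For $j\le l$, agent $j$ holds the value of $y_j$:
\[\eta_j=(\overline{c_j}+{!\top})^k+(\overline{c'_j}+{!\top})^k .\]
The last agent runs $\chi_1;\dots;\chi_k$, where $\chi_i$ has one summand for each literal of the $i$-th clause. The summand is $c_j$ for $y_j$, it is $c'_j$ for $\neg y_j$, and it is $!\xi$ for a literal $\xi$ over $\vec x$.

In any run, agent $j$ uses at most one of its two channels. So a run whose preconditions are all true selects one literal from each clause, in such a way that some value of $\vec y$ makes all the selected literals true. Conversely, suppose $\vec y$ satisfies $F$, and select a true literal in each clause. Agent $j$ can send exactly as often as it is asked, and use $!\top$ for its remaining steps. Hence, on one-state models, $\dia\pi\top$ agrees with $\exists\vec y\,F(\vec x,\vec y)$. The network has polynomial size, so polynomial translations imply $\mathrm{NP}\subseteq\NC$.
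\end{proof}

\begin{proof}[Proof of Theorem~\ref{post}]
In Appendix~\ref{appA}, replace the rule for atoms by
\[\dia\epsilon q\equiv q,\qquad\dia{\sigma\alpha}q\equiv\dia{\sigma\alpha}\top\wedge\dia\sigma\mathsf{post}(\e,q),\]
where $\e$ is the root of $\alpha$. Let the weight of an action model be one more than the largest size of its preconditions and postconditions. Weights still decrease, so Lemma~\ref{red} holds. The proofs of Theorems~\ref{sim} and~\ref{cost} use the syntax of $\varphi$ only through its scheme, and they apply Lemma~\ref{one} only to target formulas. So they are unchanged.

The truth of $\varphi$ in a given one-state model can be decided in polynomial space, by evaluating its scheme depth first. If $\mathrm{PSPACE}\subseteq\NC$, we fix the code of $\varphi$ as in part (c) above and obtain a polynomial bound on $\f{bool}(\varphi)$.

For the converse, let $y:=\top$ and $y:=\bot$ be the one-event S5 action models with precondition $\top$ that make these assignments. They turn one-state models into one-state models. In a quantified Boolean formula, replace $\exists y$ by $\dia{(y:=\top)+(y:=\bot)}$ and $\forall y$ by its dual. The result has polynomial size, and it agrees with the quantified formula on one-state models. So polynomial translations imply $\mathrm{PSPACE}\subseteq\NC$.
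\end{proof}

\end{appendices}
\end{document}
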